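\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\R}{{\mathbf R}}
\newcommand{\av}{{\mathbf a}}
\newcommand{\xv}{{\mathbf x}}
\newcommand{\jj}{{\rm j}}

\begin{document}
\title{A Sliding-Window Proof of the Convergence Rate of Multi-snapshot
Newtonized Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the convergence rate of multi-snapshot
Newtonized orthogonal matching pursuit (MNOMP). Zhu, Han, Blum and Xu bounded the
norm of the residual after $m$ iterations by $(m+1)^{-1/2}(1-4\pi T/\gamma)^{-1/2}$
times the atomic norm of the data, where $T$ is the number of snapshots and $\gamma$
is the oversampling factor. The difficulty is to compare a search on a grid with a
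search over all frequencies. We do this by sliding a window along one sinusoid and
applying Parseval's identity, with no derivative bound and no interpolation kernel.
The proof is self-contained, and it also replaces $4\pi T$ by $1$, so the grid need
not be refined as snapshots are added.
\end{abstract}
{\bf keywords}: Orthogonal matching pursuit, line spectrum, convergence rate,
oversampling, Parseval's identity

\section{Introduction}
Greedy methods for line spectrum estimation extract sinusoids one at a time. The
true frequencies are continuous, whereas a fast search visits only an oversampled
discrete Fourier transform (DFT) grid. A convergence proof must therefore show that
the best grid point is almost as good as the best frequency.

Multi-snapshot Newtonized orthogonal matching pursuit (MNOMP), due to Zhu, Han, Blum
and Xu \cite{Zhu}, is such a method for data $\Y$ with $T$ snapshots. Their main
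theorem \cite[Theorem 3]{Zhu} states that the residual after $m$ iterations obeys
\begin{align}\label{target}
\|\Y_r(P_m)\|_{\rm F}\leq (m+1)^{-1/2}
\left(1-\frac{4\pi T}{\gamma}\right)^{-1/2}\|\Y\|_{\mathcal A}.
\end{align}
Here $\|\cdot\|_{\mathcal A}$ is the atomic norm, and the oversampling factor
$\gamma$ must exceed $4\pi T$ for the right side to be defined. Our purpose is to
prove (\ref{target}) by simpler means.

\subsection{Related work}
The analysis in \cite{Zhu} extends that of Mamandipoor, Ramasamy and Madhow
\cite{NOMP} for one snapshot. It consists of a grid inequality and a greedy recursion.

In \cite{Zhu}, the grid inequality takes most of the work. Following \cite{Bhaskar},
it is derived from Bernstein's inequality for the derivative of a polynomial. Better
scalar inequalities are available in approximation theory. Ehlich and Zeller
\cite{Ehlich} and Dubinin \cite{Dubinin} obtain a cosine factor. The closest result
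to ours is due to Jetter, Pfander and Zimmermann \cite{Jetter}: the peak of a
trigonometric polynomial of degree $n$ is at most $(1-2n/M)^{-1/2}$ times its largest
modulus at $M>2n$ equispaced points. That bound, and its multivariate extension by
Pfister and Bresler \cite{Pfister}, come from interpolation with de la Vall\'ee
Poussin kernels. Our grid inequality has their constant, and our contribution is its
proof. The idea of discarding windows that cross a boundary is familiar from
overlap-save convolution \cite{Oppenheim} and from Calder\'on's transference
argument \cite{Calderon}.

The greedy recursion is classical. It is due to DeVore and Temlyakov \cite{DeVore},
and to Temlyakov \cite{Temlyakov} when the selected atom is only nearly optimal.
Petrova \cite{Petrova} runs it using only the orthogonality of the residual to the
current approximation. We include this argument in full and finish it by summing
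reciprocals, as is usual for gradient descent \cite{Nesterov}.

\subsection{Contributions}
\begin{itemize}
\item We derive the grid inequality from the orthogonality of the DFT basis alone.
All snapshots are treated together, and the proof is the same for every $T$.
\item We prove (\ref{target}) for all data, with no appeal to any cited result. The
argument gives the smaller factor $(1-1/\gamma)^{-1/2}$ for every $\gamma>1$.
\end{itemize}

\emph{Outline:} Sections II and III recall the setting and the algorithm. Section IV
contains the proof and compares it with earlier ones. Section V concludes.

\emph{Notation:} We write $(\cdot)^{\rm T}$ for the transpose, $(\cdot)^{\rm H}$ for
the conjugate transpose and $(\cdot)^\dagger$ for the pseudoinverse. The Euclidean
and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$, and $\jj^2=-1$.

\section{Problem Setup}
The data are an arbitrary matrix $\Y\in{\mathbb C}^{N\times T}$. No noise model or
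frequency separation is assumed. The unit norm sinusoid of frequency $\omega$ is
\begin{align*}
\av(\omega)\triangleq\frac{1}{\sqrt N}
\left[1,e^{\jj\omega},\cdots,e^{\jj(N-1)\omega}\right]^{\rm T}.
\end{align*}
The atomic norm is an infimum over finite decompositions,
\begin{align}\label{atomic}
\|\Y\|_{\mathcal A}\triangleq\inf\Big\{\sum_l\|\xv_l\|_2:\
\Y=\sum_l\av(\omega_l)\xv_l^{\rm T},\ \omega_l\in[0,2\pi),\
\xv_l\in{\mathbb C}^T\Big\}.
\end{align}
It is finite because the sinusoids span ${\mathbb C}^N$. Since
$\|\av(\omega)\xv^{\rm T}\|_{\rm F}=\|\xv\|_2$, the triangle inequality gives
$\|\Y\|_{\rm F}\leq\|\Y\|_{\mathcal A}$.

The search grid has an integer number $M=\gamma N\geq N$ of points. We put
\begin{align}\label{rho}
\Omega\triangleq\left\{\frac{2\pi d}{M}:d=0,\cdots,M-1\right\},\qquad
\rho\triangleq\frac{M-N+1}{M},\qquad\text{so that}\quad 1-\frac1\gamma<\rho\leq1.
\end{align}

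\section{MNOMP Algorithm}
We recall the algorithm of \cite{Zhu} in the detail that the proof requires.

\subsection{Single frequency}
For $\R\in{\mathbb C}^{N\times T}$, let
$G_{\R}(\omega)\triangleq\|\R^{\rm H}\av(\omega)\|_2^2$. Expanding the squares shows
that
\begin{align}\label{square}
\|\R-\av(\omega)\xv^{\rm T}\|_{\rm F}^2
=\|\R\|_{\rm F}^2-G_{\R}(\omega)+\|\xv^{\rm T}-\av^{\rm H}(\omega)\R\|_2^2 .
\end{align}
Thus the best amplitude at $\omega$ is $\xv^{\rm T}=\av^{\rm H}(\omega)\R$, and it
removes energy $G_{\R}(\omega)$ from $\R$.

A \emph{refinement} of a pair $(\xv,\omega)$ against $\R$ proposes a frequency
$\omega'$ by a Newton step. The proposal is accepted only if
$G_{\R}(\omega')>G_{\R}(\omega)$, and it then receives its best amplitude. By
(\ref{square}), a refinement cannot increase
$\|\R-\av(\omega)\xv^{\rm T}\|_{\rm F}$.

\subsection{Multiple frequency}
A collection $P$ of pairs has the residual
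$\Y_r(P)\triangleq\Y-\sum_{(\xv,\omega)\in P}\av(\omega)\xv^{\rm T}$. Starting from
$P_0=\emptyset$, iteration $m$ turns $P_{m-1}$ into $P_m$ in three steps.
\begin{enumerate}
\item IDENTIFY: Choose a maximizer of $G_{\Y_r(P_{m-1})}$ on $\Omega$, and add it to
the collection with its best amplitude.
\item REFINE: Refine the new pair, and then all pairs cyclically, each against the
residual of the other pairs.
\item UPDATE: Refit all amplitudes by least squares. If the columns of $\mathbf A$
are the current sinusoids, this gives
$\Y_r(P_m)=({\mathbf I}-{\mathbf A}{\mathbf A}^\dagger)\Y$.
\end{enumerate}
A threshold test decides when to stop. Our bounds hold at every iteration that is
carried out, whatever the threshold and the number of refinements.

\section{Convergence}
We record two properties of an iteration, prove the grid inequality, and then
deduce the rate. Write $\R_m\triangleq\Y_r(P_m)$ and
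$E_m\triangleq\|\R_m\|_{\rm F}^2$.

\subsection{Decrease of the residual energy}
By (\ref{square}), IDENTIFY lowers the energy by the maximum of $G_{\R_{m-1}}$ on the
grid. Neither REFINE nor UPDATE raises it. Hence
\begin{align}\label{descent}
E_{m-1}-E_m\geq\max_{\nu\in\Omega}G_{\R_{m-1}}(\nu),\qquad m\geq1.
\end{align}
Moreover, $\R_0=\Y$ and ${\mathbf I}-{\mathbf A}{\mathbf A}^\dagger$ is an orthogonal
projector, so
\begin{align}\label{orth}
E_m={\rm tr}\{\R_m^{\rm H}\Y\},\qquad m\geq0.
\end{align}

\subsection{Rate of convergence}
The $M$ sequences $(e^{\jj k\nu})_{k=0}^{M-1}$, $\nu\in\Omega$, form an orthogonal
basis of ${\mathbb C}^M$, each with squared norm $M$. This gives Parseval's identity
for any scalars or vectors ${\mathbf v}_\nu$:
\begin{align}\label{parseval}
\frac1M\sum_{k=0}^{M-1}\Big\|\sum_{\nu\in\Omega}e^{\jj k\nu}{\mathbf v}_\nu\Big\|_2^2
=\sum_{\nu\in\Omega}\|{\mathbf v}_\nu\|_2^2 .
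\end{align}

\begin{theorem}\label{grid}
For every $\R\in{\mathbb C}^{N\times T}$ and every frequency $\omega$,
\begin{align*}
\rho\,G_{\R}(\omega)\leq\max_{\nu\in\Omega}G_{\R}(\nu).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Expand $M$ samples of the sinusoid of frequency $\omega$ in the DFT basis:
\begin{align}\label{tone}
e^{\jj k\omega}=\sum_{\nu\in\Omega}c_\nu e^{\jj k\nu},\qquad k=0,\cdots,M-1.
\end{align}
Then $\sum_\nu|c_\nu|^2=1$ by (\ref{parseval}). Stacking the window of samples
$k,\cdots,k+N-1$ of (\ref{tone}) and dividing by $\sqrt N$ gives
\begin{align}\label{window}
e^{\jj k\omega}\av(\omega)=\sum_{\nu\in\Omega}c_\nu e^{\jj k\nu}\av(\nu),
\qquad k=0,\cdots,M-N.
\end{align}
So the first $M-N+1=\rho M$ terms of the following sum over $k$ all equal
$G_{\R}(\omega)$. The other terms are nonnegative, and (\ref{parseval}) yields
\begin{align}\label{key}
\rho\,G_{\R}(\omega)
\leq\frac1M\sum_{k=0}^{M-1}
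\Big\|\sum_{\nu\in\Omega}c_\nu e^{\jj k\nu}\R^{\rm H}\av(\nu)\Big\|_2^2
=\sum_{\nu\in\Omega}|c_\nu|^2G_{\R}(\nu).
\end{align}
The right side is an average of grid values, so it is at most their maximum.
\end{IEEEproof}

\begin{remark}
In filtering terms, $M$ samples of a tone pass through a bank of $T$ circular filters
with $N$ taps each. The energy gain of the bank is at most its largest gain on the
grid. All but $N-1$ outputs are free of wrap-around and show the gain at $\omega$
exactly. The constant $\rho$ is the fraction of such outputs.
\end{remark}

\begin{theorem}\label{rate}
For every $\Y\in{\mathbb C}^{N\times T}$, the residual of MNOMP after $m\geq0$
iterations satisfies
\begin{align}\label{main}
\|\Y_r(P_m)\|_{\rm F}\leq(1+\rho m)^{-1/2}\|\Y\|_{\mathcal A}.
\end{align}
In particular, (\ref{target}) holds whenever $\gamma>4\pi T$.
\end{theorem}
\begin{IEEEproof}
We may assume $E_m>0$. Then
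$\|\Y\|_{\mathcal A}^2\geq E_0\geq\cdots\geq E_m>0$. For $1\leq i\leq m$ and any
decomposition $\Y=\sum_l\av(\omega_l)\xv_l^{\rm T}$,
\begin{align*}
E_{i-1}\overset{(a)}=\sum_l\xv_l^{\rm T}\R_{i-1}^{\rm H}\av(\omega_l)
\overset{(b)}\leq\sum_l\|\xv_l\|_2\sqrt{G_{\R_{i-1}}(\omega_l)}
\overset{(c)}\leq\sqrt{\frac{E_{i-1}-E_i}{\rho}}\,\sum_l\|\xv_l\|_2 .
\end{align*}
Here (a) is (\ref{orth}), (b) is the Cauchy--Schwarz inequality, and (c) combines
Theorem \ref{grid} with (\ref{descent}). Taking the infimum in (\ref{atomic}) and
squaring, we get
\begin{align*}
\frac{\rho}{\|\Y\|_{\mathcal A}^2}\leq\frac{E_{i-1}-E_i}{E_{i-1}^2}
\leq\frac{E_{i-1}-E_i}{E_{i-1}E_i}=\frac1{E_i}-\frac1{E_{i-1}} .
\end{align*}
Summing over $i$ and using $1/E_0\geq1/\|\Y\|_{\mathcal A}^2$ gives
$1/E_m\geq(1+\rho m)/\|\Y\|_{\mathcal A}^2$, which is (\ref{main}). Finally,
(\ref{rho}) implies
\begin{align*}
1+\rho m\geq(m+1)\rho>(m+1)\left(1-\frac1\gamma\right)
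>(m+1)\left(1-\frac{4\pi T}{\gamma}\right),
\end{align*}
and (\ref{target}) follows.
\end{IEEEproof}

\begin{remark}
With $T=10$ snapshots, (\ref{target}) requires $\gamma>125$. The bound (\ref{main})
already applies at the practical value $\gamma=4$, where it is at most
$1.16\,(m+1)^{-1/2}\|\Y\|_{\mathcal A}$ for every $T$. For $T=1$ it also improves the
factor $(1-2\pi/\gamma)^{-1}$ of \cite{NOMP}.
\end{remark}

\subsection{Comparison with earlier proofs}
The proof in \cite{Zhu} imports Bernstein's inequality and applies it to each
snapshot. It then passes from moduli to their squares, bounds a sum of $T$ suprema by
$T$ times the supremum of the sum, rounds to the nearest grid point, and absorbs the
error into the left side. Equations (\ref{tone})--(\ref{key}) replace all of these
steps, as well as the proof of Bernstein's inequality itself. No factor $T$ arises,
because (\ref{parseval}) is an identity for vectors. The dual norm and the sequence
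lemma used in \cite{Zhu} are also absent here, although that saving is routine.

One could instead assemble a proof of (\ref{target}) from the greedy recursion and the
scalar results of Section I. The route of \cite{Dubinin} again needs a differential
inequality of Bernstein type. The route of \cite{Jetter,Pfister} constructs a de la
Vall\'ee Poussin kernel, proves that it reproduces polynomials from their samples,
and estimates the sum of the moduli of its samples. That route already uses DFT
orthogonality for the reproducing formula. Theorem \ref{grid} reaches the same
constant from orthogonality and the positivity of squares, and the coefficients
$c_\nu$ are never computed.

\begin{remark}
We do not claim that (\ref{main}) is optimal. For $M>2(N-1)>0$, the scalar inequality
of \cite{Dubinin} has the better constant $\cos^2(\pi(N-1)/(2M))$ in place of $\rho$.
Theorem \ref{grid} is exact when $M=2(N-1)$, where $\rho=1/2$. Indeed,
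$\R=[1,0,\cdots,0,\jj]^{\rm T}$ has $G_{\R}(\omega)=\frac2N(1+\sin((N-1)\omega))$,
which equals $2/N$ on $\Omega$ and has maximum $4/N$.
\end{remark}

\section{Conclusion}
A sinusoid of length $M$ contains $M-N+1$ windows of length $N$, and they agree up to
phase. Together with Parseval's identity, this count shows that the grid search of
MNOMP removes at least a fraction $1-1/\gamma$ of the energy that any single
frequency could remove. The classical greedy recursion then gives the convergence
rate of \cite{Zhu}, with a smaller constant that does not depend on the number of
snapshots.

\end{document}
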